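# THE ADVANTAGE OF SEQUENTIAL ALLOCATION OVER BALANCED TRIALS IN MANY-ARMED BANDIT PROBLEMS

Claude

*Autonomous unpublished manuscript*

AMS 2020 *subject classifications.* Primary 62L05; secondary 62C10, 62C20.

*Key words and phrases.* Bandit problems, patient horizon, balanced randomization, trials in stages, exchangeable priors, value of adaptive allocation.

## ABSTRACT

Suppose that $N$ patients are to be treated, that $K$ treatments are available and exchangeable a priori, and that each response is a success or a failure. The benefit of a design is the amount by which its expected proportion of successes exceeds that of blind assignment. We ask how many times larger the benefit of the optimal sequential strategy can be than that of the optimal design with $r$ stages. The dominant term of the largest ratio, over all $N$ and all exchangeable priors, is found as $K$ grows. It is $(\ln K)^2$ for $r=2$ and $2\ln K\,\ln\ln K$ for $r=3$, and each further stage applies one more logarithm to the last factor. The bound is met, at every value of the success probabilities, by a balanced design that makes no use of the prior. A factor of order $\ln K$ remains even when the number of stages is a small power of $K$. For two arms, one balanced trial always secures a quarter of the sequential benefit, and this fraction is sharp.

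## 1. INTRODUCTION

A conventional trial divides its patients equally among the treatments, and later patients receive the apparent winner. A bandit strategy reconsiders the allocation after every response. How much patients gain from the second practice has long been disputed, mostly through numerical comparisons for particular priors and success rates (Berry & Eick 1995, Korn & Freidlin 2011).

Cheng, Su & Berry studied the conventional design in the patient-horizon model of Anscombe (1963) and Colton (1963). For two arms and a fixed smooth prior, they showed that the optimal trial has size of order $N^{1/2}$. It is asymptotically balanced when the arms are exchangeable, which they offered as a justification of balanced randomization. They also raised the cases of more stages and more arms.

That justification compares two-stage designs with one another, in a limit where the better arm is eventually identified. It leaves open what happens when patients are few relative to the number of arms or to the differences between them. In this article we compare trials in stages with the best sequential strategy, uniformly in the horizon and the prior.

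There are $N\ge4$ patients and $K$ Bernoulli arms with success probabilities $\theta=(\theta_1,\dots,\theta_K)$. A *strategy* assigns each patient on the basis of earlier responses and independent randomization. An *$r$-stage design* treats the patients in at most $r$ consecutive groups. The size and the assignments of a group may depend only on responses in earlier groups. Thus $r=2$ describes one trial followed by clinical practice.

Let $p_i$ be the expected proportion of patients that a strategy $\sigma$ assigns to arm $i$. Its *benefit* is
$$
B(\sigma,\theta)=\sum_ip_i\theta_i-\frac1K\sum_i\theta_i=\frac1K\sum_{\theta_i>\theta_j}(p_i-p_j)(\theta_i-\theta_j).\tag{1.1}
$$
For an exchangeable prior $\pi$, let $B_r(N,\pi)$ and $B_\infty(N,\pi)$ be the largest prior expected benefits of $r$-stage designs and of all strategies. We study the smallest number $A_r(K)$ such that
$$
B_\infty(N,\pi)\le A_r(K)\,B_r(N,\pi)\qquad\text{for all }N\ge4\text{ and all exchangeable }\pi .
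$$

Call a strategy *symmetric* if it begins by permuting the labels of the arms at random. Let $B^*(\theta)$ be the largest benefit at $\theta$ of a symmetric strategy, which may be tailored to $\theta$. Permuting labels has no effect under an exchangeable prior, so
$$
B_\infty(N,\pi)\le E_\pi B^*(\theta).\tag{1.2}
$$

Most earlier work on bandits in stages measures regret against the best arm (Perchet et al. 2016, Gao et al. 2019). Guha, Munagala & Pál (2010) obtain multiplicative guarantees with delayed responses, for independent priors and total reward. Total reward includes what blind assignment earns, so such guarantees do not bound the benefit. Colton (1963) and Kawato & Sakaguchi (2026) choose the size of a single trial without a prior.

The closest results concern the identification of a good arm. Jamieson, Haas & Recht (2016) study what adaptive sampling saves in the search for a rare one. Agarwal et al. (2017) show that limiting the number of rounds costs an iterated logarithm in sample size.

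Several of our devices are borrowed. The elimination schedule follows Agarwal et al., and hedging over the number of arms is the idea of Li et al. (2018). Interchanging two arms to constrain a symmetric strategy appears in Simchowitz, Jamieson & Recht (2017) and Garivier, Ménard & Stoltz (2019). The unfavorable prior uses pointer chasing (Nisan & Wigderson 1993).

Section 2 treats two arms. Section 3 bounds what any symmetric strategy can do with $K$ arms, and Section 4 constructs a balanced design that competes with this bound. Section 5 shows that no $r$-stage design has an asymptotically better guarantee, even if it is unbalanced and chosen with knowledge of the prior. The conclusion is that, as $K\to\infty$,
$$
A_2(K)\sim(\ln K)^2,\qquad A_r(K)\sim2\ln K\cdot\underbrace{\ln\cdots\ln}_{r-1}K\quad(r\ge3).\tag{1.3}
$$
Moreover, $A_r(K)\ge c\ln K$ whenever $2\le r\le K^c$, for an absolute constant $c>0$.

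## 2. TWO ARMS, TWO STAGES

Let $f_a$ be the Bernoulli mass function with mean $a$, and put
$$
H(a,b)=1-\sum\sqrt{f_af_b},\qquad I(a,b)=\sum f_a\ln\frac{f_a}{f_b},\qquad \chi^2(a,b)=\frac{(a-b)^2}{b(1-b)}.
$$
Recall that $H\le|a-b|$, that $2H\le I\le\chi^2$, and that $H$ increases when the interval between $a$ and $b$ is enlarged. For $a>b$, the identity $\sqrt a-\sqrt b=(a-b)/(\sqrt a+\sqrt b)$ gives
$$
\tfrac18Q(a,b)\le H(a,b)\le\tfrac12Q(a,b),\qquad Q(a,b)=(a-b)^2\Big(\frac1a+\frac1{1-b}\Big).\tag{2.1}
$$

Let $S_n$ and $T_n$ count the successes in $n$ observations on arms with means $a\ge b$, and set
$$g_n=P(S_n>T_n)-P(S_n<T_n).$$

**LEMMA 2.1.** *The number $g_n$ is the total variation distance between the laws of these observations under $(a,b)$ and $(b,a)$. It is nondecreasing and concave in $n$, and for an absolute $c>0$,*
$$
g_n\ge c\min\{1,\;n(a-b),\;\sqrt{nH(a,b)}\}.
$$

PROOF. By continuity assume $0<b<a<1$. Put $u=a(1-b)$, $v=b(1-a)$ and $D_n=S_n-T_n$. The likelihood ratio is $(u/v)^{D_n}$, which proves the first assertion. It also gives $vP(D_n=1)=uP(D_n=-1)$, so
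$$g_{n+1}-g_n=(a-b)P(D_n=0).$$
The last probability is the constant term of $(1-u-v+uz+v/z)^n$. With $s=\sqrt{uv}$ and $H=H(a,b)$, it equals
$$
\frac1\pi\int_0^\pi\big[(1-H)^2-2s(1-\cos x)\big]^n\,dx .
$$
The bracket lies in $[0,1]$, so $g_n$ is concave.

The integrand is at least $1-2nH-nsx^2$. If $nH\le1/4$, it follows that $g_n\ge c\,n(a-b)\min\{1,(ns)^{-1/2}\}$. Since $s\le\min\{a,1-b\}$, (2.1) gives $(a-b)^2/s\ge H$, as needed. If $nH>1/4$, then $g_n\ge1-(1-H)^{2n}\ge1-e^{-1/2}$. □

**THEOREM 2.1.** *Let $K=2$ and let $N$ be divisible by 4. Give $N/4$ patients to each arm and the rest to the arm with more successes, breaking a tie at random. This design has benefit at least $B^*(\theta)/4$ for every $\theta$. No larger constant fraction of $B_\infty$ can be guaranteed by balanced two-stage trials, even if their size depends on the prior.*

PROOF. Let $\theta=(a,b)$ with $a>b$, and measure benefit in units of $(a-b)/2$. The assignment of patient $t+1$ is a randomized function of the first $t$ responses on each arm. For a symmetric strategy, the probabilities of assigning that patient to the two arms therefore differ by at most $g_t$. Hence
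$$
B^*\le\frac1N\sum_{t<N}g_t\le g_{N/2}\le2g_{N/4}.
$$
The design earns $g_{N/4}/2$.

For sharpness, put equal mass on $(1,1-\lambda)$ and $(1-\lambda,1)$, and let $\lambda\to0$. Using one arm until it fails and then switching earns $(1+o(1))\lambda(N-1)/2$. A balanced trial with $n$ patients per arm earns at most $(1-2n/N)\lambda n\le\lambda N/8$. □

For normal responses the same argument selects Colton's trial size $N/3$.

**THEOREM 2.2.** *For two normal arms with unit variance and $N$ divisible by 6, the balanced trial on $N/3$ patients has benefit at least $B^*(\theta)/\sqrt3$. No larger constant fraction of $B_\infty$ can be guaranteed by two-stage designs.*

PROOF. Let $\Delta>0$ be the difference of the means, measure benefit in units of $\Delta/2$, and put $F(u)=2\Phi(\Delta u/2)-1$. Whichever arm is used, the log likelihood ratio of $\theta$ to its transposition has $N(\Delta^2/2,\Delta^2)$ increments. The total variation distance after $t$ patients is therefore $F(\sqrt t)$. By concavity of $F$ on $[0,\infty)$,
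$$
B^*\le\frac1N\sum_{t<N}F(\sqrt t)\le F\big(\tfrac23\sqrt N\big)\le\tfrac2{\sqrt3}F\big(\sqrt{N/3}\big).
$$
The trial earns $\frac23F(\sqrt{N/3})$.

Under the symmetric two-point prior, the myopic rule of Feldman (1962) attains the first bound. A design with a first stage of length $t$ earns at most $(1-t/N)F(\sqrt t)$. Let $\Delta\to0$ and then $N\to\infty$. □

## 3. MANY ARMS, SEQUENTIAL ALLOCATION

Responses are dichotomous from now on. The lemmas of this section lead to the following bound. If one arm has mean $a$ and nearly all others have means close to $b$, a symmetric strategy gives that arm a proportion of at most about $NI(a,b)/2K$. Define
$$\psi(a,b)=\min\{1,\;N|a-b|,\;\sqrt{NH(a,b)}\}.$$

**LEMMA 3.1.** *Consider a symmetric strategy and two arms $i,j$, and write $H=H(\theta_i,\theta_j)$.*

*(a) We have $p_i-p_j\le6\psi(\theta_i,\theta_j)\,p_i$ and $p_i\le(3+16NH)\,p_j$.*

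*(b) Stop after $t$ patients, or earlier if one of the two arms has had $D$ patients. If $\mu$ and $\nu$ are the expected numbers of patients given to $i$ and $j$ up to then, $|\mu-\nu|\le6\sqrt{DH}\,(\mu+\nu)$.*

PROOF. Toss a fair coin, and on tails interchange the success probabilities of the two arms. Call the arm carrying $\theta_i$ the first and the other the second. By symmetry, the assignments to the first and second arms are distributed as those to $i$ and $j$ under $\theta$.

Let $X_s$ be the posterior probability of heads minus that of tails after $s$ patients. This martingale starts at 0 and moves only when one of the two arms is used. Suppose one is used for patient $s+1$, and let $y$ be the current posterior probability that it is the first. Then $|2y-1|=|X_s|$. With $f=f_{\theta_i}$ and $f'=f_{\theta_j}$ evaluated at the response,
$$
|X_{s+1}-X_s|=\frac{2y(1-y)|f-f'|}{yf+(1-y)f'} .
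$$
The conditional mean of this quantity is $4y(1-y)|\theta_i-\theta_j|$. Its conditional second moment is at most
$$4y(1-y)\sum\frac{(f-f')^2}{f+f'}\le16y(1-y)H.$$
The expected sum of $1-y$ over all uses of the two arms is $Np_j$. So for every $s$,
$$
E|X_s|\le4N|\theta_i-\theta_j|\,p_j,\qquad EX_s^2\le16NHp_j .
$$

The expected sum of $2y-1$ over the same uses is $N(p_i-p_j)$. Thus $|p_i-p_j|\le4N|\theta_i-\theta_j|p_j$ and, by the Cauchy–Schwarz inequality,
$$(p_i-p_j)^2\le16NHp_j(p_i+p_j).$$
These give the first inequality of (a). The second follows because $(p_i-p_j)^2\ge(p_i-3p_j)(p_i+p_j)$.

For the stopped process, Doob's inequality gives $E\max_sX_s^2\le16H(\mu+\nu)$. The two arms are used at most $2D$ times, so the Cauchy–Schwarz inequality gives $(\mu-\nu)^2\le32DH(\mu+\nu)^2$. □

The next inequality is closely related to the constants of Lorden (1977). We give a direct proof.

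**LEMMA 3.2.** *Let $T$ be a randomized stopping time for a Bernoulli sequence, and let $0<b<a\le1$. Then $P_a(T=\infty)\le I(a,b)\,E_bT$.*

PROOF. We may assume $E_bT<\infty$ and, after conditioning on the randomization, $T\ge1$. Apply the rule repeatedly, starting a new run whenever it stops. Let $u_m$ be the $P_b$-probability that a run starts just after observation $m$. Wald's identity gives $\sum_{m<n}u_m\ge n/E_bT$.

Let $F_m$ be the event that a run starts just after observation $m$ and has not stopped by time $n$. These events are disjoint. If the mean changes from $b$ to $a$ after observation $m$, then $F_m$ has probability at least $u_mP_a(T=\infty)$.

Let $Z_k$ be the log likelihood ratio of $a$ to $b$ after $k$ observations, and $Z_n^*=\max_{0\le k\le n}Z_k$. Changing measure, summing over $m$ and reversing time, we obtain
$$
\frac{nP_a(T=\infty)}{E_bT}\le E_be^{Z_n^*}=1+\int_0^\infty e^zP_b(Z^*_n>z)\,dz\le1+E_aZ_n^* .
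$$
The last step changes measure at the first passage above $z$. Since $E_aZ_n^*\le nI(a,b)+O(\sqrt n)$, the result follows on letting $n\to\infty$. □

**LEMMA 3.3.** *Let $a=x+\delta$ with $\delta>0$, and let $b=x+\eta\delta$ with $0<\eta\le1/2$. For points of $[0,1]$,*
$$
H(u,v)\ge\frac{(u-v)^2}{8\delta^2}H(a,x)\qquad\text{if }x-\delta\le v<u\le a,\tag{3.1}
$$
$$
H(u,v)\le24\eta H(a,x)\qquad\text{if }|u-x|,\,|v-x|\le\eta\delta,\tag{3.2}
$$
$$
\frac{H(a,x)}{16}\le2H(a,b)\le I(a,b)\le\chi^2(a,b)\le\frac{8H(a,x)}\eta .\tag{3.3}
$$

PROOF. Use (2.1) throughout. For (3.1), note that $u\le a$ and $1-v\le2(1-x)$.

For (3.2), take $u>v$. Since $a\le u+2\delta$ and $u\ge u-v$,
$$(u-v)^2\frac au\le(u-v)^2+2\delta(u-v)\le6\eta\delta^2.$$
The same holds with $(1-x)/(1-v)$ in place of $a/u$, so $Q(u,v)\le6\eta Q(a,x)$.

For (3.3), use (3.1) together with $b\ge\eta a$ and $1-b\ge\eta(1-x)$. □

From here on $0<\varepsilon<1/100$, and the constant implied in $O(\varepsilon)$ is absolute.

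**LEMMA 3.4.** *There are $\eta\in(0,\varepsilon)$ and $M_0$, depending only on $\varepsilon$, with the following property. Suppose that $\theta_i=a=x+\delta$ with $\delta>0$, that $NH(a,x)\ge M_0$, and that at least $(1-\varepsilon)K$ arms satisfy $|\theta_j-x|\le\eta\delta$. Then, with $b=x+\eta\delta$, every symmetric strategy has*
$$
p_i\le(1+O(\varepsilon))\frac{NI(a,b)}{2K}.
$$

PROOF. We may assume $NI(a,b)<2K$. Put $D=\lceil\varepsilon^{-2}/H(a,b)\rceil$. Then $N/D\le\varepsilon K$, and $D\le N$ if $M_0$ is large. Let $J$ be the set of arms within $\eta\delta$ of $x$. By (3.2) and (3.3), we can choose $\eta$ so that $6\sqrt{DH(b,\theta_j)}\le\varepsilon$ for all $j\in J$.

Let $\theta'$ be $\theta$ with $\theta_i$ replaced by $b$. Let $n_i(t)$ count the assignments to arm $i$ among the first $t$ patients, and put $\mu(t)=E_{\theta'}\min\{n_i(t),D\}$. Apply Lemma 3.1(b) under $\theta'$ to each pair $i,j$ with $j\in J$, and call the two expectations $\mu_j,\nu_j$.

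At most $\varepsilon K$ arms ever receive $D$ patients. So each patient counted in $\mu(t)$ is counted in at least $(1-2\varepsilon)K$ of the $\mu_j$. Since $\sum_j\nu_j\le t$,
$$
\mu(t)\le(1+O(\varepsilon))\,t/K.\tag{3.4}
$$

We now define a stopping time for the responses of arm $i$, regarding the other arms as randomization. Draw $U$ uniformly from $\{1,\dots,N\}$ and run the strategy on $U-1$ patients. Raise an alarm as soon as arm $i$ has had $D$ of them, or else if patient $U$ is assigned to arm $i$. This uses $T_0=\min\{n_i(U-1),D\}$ responses of arm $i$. If there is no alarm, stop. If there is one, sample arm $i$ further until the likelihood ratio of $a$ to $b$ for the new observations is at most $\varepsilon$. Let $T$ be the total number of observations on arm $i$.

Under $a$ the further sampling never ends with probability at least $1-\varepsilon$, so $P_a(T=\infty)\ge(1-\varepsilon)p_i$. Under $b$ it lasts more than $n$ steps with probability at most $\varepsilon^{-1/2}(1-H(a,b))^n$, so its mean length is at most $\varepsilon D$. The probability of an alarm under $b$ is at most $E_bT_0/D+\mu(N)/N$. By (3.4),
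$$
E_bT\le(1+\varepsilon)E\mu(U-1)+\varepsilon D\,\frac{\mu(N)}N\le(1+O(\varepsilon))\frac N{2K}.
$$
Now apply Lemma 3.2. □

## 4. MANY ARMS, $r$ BALANCED STAGES

Fix $r\ge2$. Put $\ell_0(k)=k$ and $\ell_{j+1}(k)=\max\{1,\ln\ell_j(k)\}$. Write $\ell=\ell_{r-1}$ and
$$
L=L_r(K)=2\sum_{k=2}^K\frac{\ell(k)}k .
$$
Then $L_r(K)$ is asymptotic to the corresponding right-hand side of (1.3).

The design $\mathcal D_k$ starts with $k_1=k$ arms chosen at random. For $2\le j\le r$, stage $j$ has $k_j=\lceil k/\ell_{r-j}(k)\rceil$ arms, so that $k_r=1$. Each arm present in stage $j<r$ receives $n_j$ patients, where
$$
n_1=\Big\lfloor\frac N{2k}\Big\rfloor,\qquad n_j=\Big\lfloor\frac{\varepsilon N}{rk_j}\Big\rfloor\quad(2\le j<r).
$$
The $k_{j+1}$ arms with most successes in that stage are retained, with ties broken at random. The final winner receives the remaining patients, at least $(1/2-\varepsilon)N$ of them.

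The design $\mathcal D$ is the following mixture.

- With probability $\varepsilon$, choose two arms at random, give each $\lfloor N/4\rfloor$ patients, and give the rest to the winner.
- Otherwise use $\mathcal D_k$, where $k\in\{2,\dots,K\}$ is drawn with probability $2\ell(k)/(kL)$.

Lemmas 4.1 through 4.4 prepare the inequality $B^*(\theta)\le(1+O(\varepsilon))L\beta$, where $\beta=B(\mathcal D,\theta)$. In this section the positive constants $c,C$ depend only on $r$ and $\varepsilon$.

**LEMMA 4.1.** *Let $q_i$ be the probability that arm $i$ wins $\mathcal D_k$. Then $q_i\ge q_j$ whenever $\theta_i\ge\theta_j$, and*
$$
B(\mathcal D_k,\theta)\ge\big(\tfrac12-\varepsilon\big)\,b_k,\qquad b_k=\frac1K\sum_{\theta_i>\theta_j}(q_i-q_j)(\theta_i-\theta_j).\tag{4.1}
$$

PROOF. Give each arm an independent score for each stage, equal to its number of successes plus a uniform variable on $(0,1)$. Treat the initial choice as a stage with no patients.

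Fix stages $s<t$. Condition on the scores of the other arms and on a history in which $i$ and $j$ are both present in stage $s$. Consider the event that $i$ is dropped after stage $s$ while $j$ is present in stage $t$. It is preserved when the scores of $j$ are raised or those of $i$ lowered, because no retained set then changes. If $\theta_i\ge\theta_j$, it is therefore no more probable than the same event with $i$ and $j$ interchanged.

Summing over $s$ shows that $i$ is at least as likely as $j$ to be present in stage $t$. By (1.1), every stage contributes a nonnegative benefit, and the last stage gives (4.1). □

**LEMMA 4.2.** *Suppose that at most $k$ arms receive $n$ patients each, and the $k'$ with most successes are retained. If one of the arms has mean at least $u$, and $0<v<u$, then the probability that no retained arm has mean above $v$ is at most each of*
$$
\frac{2k}{k'}e^{-nH(u,v)},\qquad\frac{4\chi^2(u,v)}{\varepsilon^2nI(u,v)^2}+\frac k{k'}e^{-(1-\varepsilon/2)nI(u,v)} .\tag{4.2}
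$$

PROOF. Let $Z$ be the log likelihood ratio of $u$ to $v$ computed from the responses of an arm. It is nondecreasing in the number of successes. Fix $z$. On the event in question, either the given arm has $Z<z$, or $k'$ arms with means at most $v$ have $Z\ge z$. By Markov's inequality the probability is at most
$$P_u(Z<z)+\frac k{k'}P_v(Z\ge z).$$

For $z=0$, both probabilities are at most $(1-H)^n$. For $z=(1-\varepsilon/2)nI$, use $P_v(Z\ge z)\le e^{-z}$ and Chebyshev's inequality. Here $\operatorname{Var}_uZ\le n\chi^2$, because $t\ln^2t\le(t-1)^2$. □

Number the arms so that $\theta_1\ge\dots\ge\theta_K$. Let $x=\theta_{\lceil K/2\rceil}$ be the median and put $d_i=\theta_i-x$. Take $\eta$ and $M_0$ from Lemma 3.4, and let $M\ge\max\{M_0,32/\eta^2\}$ be a constant to be fixed in Lemma 4.4.

Call arm $i$ *far* if $d_i>0$ and $NH(\theta_i,x)>M$. Call it *prominent* if in addition $d_i>\varepsilon L\beta$. For a prominent arm put
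$$
\kappa_i=\min\{K,\;NI(\theta_i,x+\eta d_i)/2\}.
$$

**LEMMA 4.3.** *If $i$ is prominent, at most $CK/L$ arms $j$ have $|d_j|>\eta d_i/2$. If $K$ is large in terms of $r,\varepsilon,M$, then*
$$
B^*(\theta)\le\frac{1+O(\varepsilon)}K\sum_{i\text{ prominent}}\kappa_id_i+3\varepsilon L\beta .
$$

PROOF. Put
$$
\Gamma_i=\frac1K\sum_j(\theta_i-\theta_j)^+\psi(\theta_i,\theta_j),\qquad\Gamma=\frac1K\sum_i\Gamma_i .
$$
By Lemma 2.1, the two-arm part of $\mathcal D$ has benefit at least $c\Gamma$. The other parts have nonnegative benefit, so $\Gamma\le C\beta$.

Pairing each arm with the arms on the other side of the median gives $K^{-1}\sum_j|d_j|\psi(\theta_j,x)\le4\Gamma$. If $i$ is far and $|d_j|>\eta d_i/2$, then $NH(\theta_j,x)\ge1$ by (3.1), so $\psi(\theta_j,x)=1$. Hence, for every far arm $i$,
$$
\frac1K\sum_{j:\,|d_j|>\eta d_i/2}|d_j|\le C\beta.\tag{4.3}
$$
This proves the first assertion.

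Now take a symmetric strategy, and group the terms of (1.1) by the better arm $i$.

By Lemma 3.1(a), an arm that is not far contributes at most $6p_i\Gamma_i$. If $i>K/4$, then $\Gamma_i\le4\Gamma$, since $\Gamma_i$ is nonincreasing in $i$. If $i\le K/4$, some $j$ with $i\le j\le\lceil K/2\rceil$ has $p_j\le4/K$. For that arm $NH(\theta_i,\theta_j)\le M$, so $p_i\le4(3+16M)/K$. The arms that are not far thus contribute at most $CM\beta$ in all.

By (4.3), a far arm contributes at most $p_i[(1+\eta)d_i+C\beta]$. Those that are not prominent therefore contribute at most $2\varepsilon L\beta+C\beta$. For a prominent arm, the first assertion allows us to apply Lemma 3.4, which gives $p_i\le(1+O(\varepsilon))\kappa_i/K$. Finally, $CM\le\varepsilon L$ for large $K$. □

For a prominent arm, let $m_i$ be the largest integer $m$ with $m\ell(m)\le(1-\varepsilon)\kappa_i$. By (3.3), $\kappa_i\ge\min\{K,M/32\}$. So $m_i$ is large when $M$ and $K$ are.

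**LEMMA 4.4.** *There is $k_0\ge1/\varepsilon$, depending only on $r$ and $\varepsilon$, such that the following holds if $M$ and then $K$ are large enough. For every prominent arm $i$ and $k_0\le k\le m_i$, arm $i$ wins $\mathcal D_k$ with probability at least $(1-2\varepsilon)k/K$.*

PROOF. Write $a=\theta_i$, $\delta=d_i$, $b=x+\eta\delta$, $I=I(a,b)$ and $m=m_i$. The quantities in (3.3) are at most $C$ and are within a factor $C$ of one another. For $k\le m$, the definitions give $k/k_{j+1}\le e^{\ell_{r-j}(k)}$ for $1\le j<r$, and
$$
n_1I\ge\frac mk\,\frac{\ell(k)}{1-\varepsilon}-C,\qquad n_jI\ge\frac\varepsilon r\,\ell(k)\,\ell_{r-j}(k)-C\quad(2\le j<r).\tag{4.4}
$$

We first show that fewer than $\varepsilon K/m$ arms have means above $b$. Suppose not. Put $x_j=b-j\eta\delta/(2r)$ for $0\le j<r$. Then $H(x_{j-1},x_j)\ge cI$ by (3.1).

Let $\gamma>0$ be small, depending only on $r$ and $\varepsilon$, and take $\gamma m/2\le k\le\gamma m$. The initial choice contains an arm with mean above $b$ with probability at least $1-e^{-\varepsilon\gamma/2}$. Apply the first bound of (4.2) in stage $j$ with $(u,v)=(x_{j-1},x_j)$. By (4.4), all these bounds tend to zero as $k\to\infty$. So for large $M$ the winner lies in $S=\{j:d_j>\eta\delta/2\}$ with probability at least $c$.

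In (4.1), keep only the pairs formed by an arm of $S$ and an arm with $d_j\le0$. Since $|S|/K\le C/L$ by Lemma 4.3,
$$
b_k\ge\Big(\frac c2-\frac CL\Big)\frac{\eta\delta}2 .
$$
Summing over these $k$ gives $\beta\ge c\,\delta\,\ell(\gamma m/2)/L$ for large $K$. When $M$ is large, this contradicts $\delta>\varepsilon L\beta$.

Now let $k\le m$. Arm $i$ is chosen initially with probability $k/K$. Given this, with probability at least $1-\varepsilon$ no other chosen arm has mean above $b$. Apply (4.2) with $(u,v)=(a,b)$, using the second bound in stage 1 and the first bound in later stages. By (4.4), the sum of these bounds is at most $\varepsilon$ once $k\ge k_0$. □

**THEOREM 4.1.** *For fixed $r\ge2$ and $\varepsilon$, and all sufficiently large $K$, the balanced $r$-stage design $\mathcal D$ satisfies*
$$
B^*(\theta)\le(1+O(\varepsilon))\,L_r(K)\,B(\mathcal D,\theta)
$$
*for every $N\ge4$ and every $\theta\in[0,1]^K$.*

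PROOF. Let $k\ge k_0$. In (4.1), keep the pairs in which $i$ is prominent, $m_i\ge k$ and $|d_j|\le\eta d_i/2$. By Lemmas 4.3 and 4.4,
$$
b_k\ge\sum_{i:\,m_i\ge k}\Big[(1-\varepsilon)q_i-\frac1K\Big](1-\eta)d_i\ge(1-O(\varepsilon))\frac kK\sum_{i:\,m_i\ge k}d_i .
$$
Averaging over $k$,
$$
\beta\ge\frac{1-O(\varepsilon)}{KL}\sum_{i\text{ prominent}}d_i\sum_{k=k_0}^{m_i}\ell(k)\ge\frac{1-O(\varepsilon)}{KL}\sum_{i\text{ prominent}}\kappa_id_i .
$$
The last step holds for large $M$, because $\sum_{k\le m}\ell(k)\sim m\ell(m)$. Combine this with Lemma 4.3. □

## 5. MANY ARMS, $r$ ARBITRARY STAGES

We construct a prior under which a few arms are better than the rest by an unknown amount. A sequential strategy can learn this amount cheaply and then search efficiently. A design with few stages must search without knowing it.

Fix $\varepsilon$, let $K$ be large, and take any $N\ge K$. The terms $o(1)$ tend to zero as $K\to\infty$, uniformly in $N$, in the design and in the parameter $\kappa$ below. Constants $c,C$ depend only on $\varepsilon$, and on $r$ where $r$ is fixed. Put
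$$
\alpha=(\ln K)^{-10},\quad R=\lceil K^{\varepsilon/100}\rceil,\quad h=\lceil5\log_2R\rceil,\quad G=R2^hh,\quad\lambda=R/\sqrt N .
$$
Note that $R^6\le G\le R^7$. The prior is generated in three steps.

1. Draw $\kappa$ from the integer powers of $e^\varepsilon$ in $[K^\varepsilon,K^{1-\varepsilon}]$, with probabilities specified later. Put $\delta=\sqrt{\kappa/N}$. Declare each arm *good* independently with probability $\alpha/\kappa$.
2. Form words $v_1,\dots,v_{R+1}$ in $\{0,1\}^h$. The first is zero, $v_2,\dots,v_R$ are independent and uniform, and $v_{R+1}$ encodes $\kappa$.
3. Give each arm an independent uniform *name* $(j,v,s)$, where $1\le j\le R$ is its *layer*, $v\in\{0,1\}^h$ and $1\le s\le h$. Its *mark* is the $s$th digit of $v_{j+1}$ if $v=v_j$, and is 0 otherwise.

Number the names from $0$ to $G-1$. If arm $i$ has name number $\nu_i$ and mark $\omega_i$, set
$$
\theta_i=\tfrac12+\lambda(G^2\nu_i+\omega_i)+\delta\,\mathbf 1\{i\text{ is good}\}.
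$$
Given $\kappa$ and the words, the $\theta_i$ are independent and identically distributed. The prior is therefore exchangeable.

The middle term is at most $\lambda G^3\le K^{-\varepsilon/4}\delta$. Let $\phi_\kappa$ be the expected proportion of patients assigned to good arms, given $\kappa$. The expected benefit given $\kappa$ is then
$$
\delta\big[\phi_\kappa+O(K^{-\varepsilon/4})\big].\tag{5.1}
$$

**LEMMA 5.1.** *There is a strategy with $\phi_\kappa\ge(1-\varepsilon)\alpha$ for every $\kappa$.*

PROOF. Take $GR$ arms. With probability $1-o(1)$ they include every name and no good arm. Give each $\lceil N/G^2\rceil$ patients. By Hoeffding's inequality this identifies all their names with probability $1-o(1)$.

Now read $v_2,\dots,v_{R+1}$ in turn. Once $v_j$ is known, give $\lceil N/R^{3/2}\rceil$ patients to an arm named $(j,v_j,s)$, for each $s$. Each mark is misread with probability at most $e^{-\sqrt R/2}$. Thus $\kappa$ is found with probability $1-o(1)$, using $o(N)$ patients.

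Next use fresh arms one at a time. Drop an arm when its number of successes in $n$ patients is at most
$$n(1+\delta)/2-\varepsilon/(4\delta).$$
By Wald's identity, an arm that is not good receives on average at most $\bar t=(1+o(1))\varepsilon N/(2\kappa)$ patients. For a good arm with $S_n$ successes, $\exp\{-4\delta[S_n-n(1+\delta)/2]\}$ is a supermartingale by Hoeffding's lemma. Such an arm is therefore never dropped with probability at least $1-e^{-\varepsilon}$.

Sum over the number $j\le N/\bar t=o(K)$ of arms that precede the first good one:
$$
\phi_\kappa\ge(1-o(1))\sum_j\Big(1-\frac\alpha\kappa\Big)^j\frac\alpha\kappa(1-e^{-\varepsilon})\Big(1-o(1)-\frac{j\bar t}N\Big)^+
=(1-o(1))\,\alpha\,\frac{1-e^{-\varepsilon}}\varepsilon .\qquad\square
$$

**LEMMA 5.2.** *For every design with at most $R$ stages there is a law $P_0$ for its stage sizes and assignments, not depending on $\kappa$, that is within $C\sqrt\alpha$ in total variation of their law given $\kappa$.*

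PROOF. Alter the experiment so that being good has no effect, and so that the marks of layer $j$ have no effect before stage $j$. The assignments in stages $1,\dots,j$ then depend on the words only through $v_1,\dots,v_j$. In particular, the law $P_0$ of all assignments does not depend on $\kappa$.

In the altered experiment, for $2\le j\le R$, the word $v_j$ is independent of the names and of the assignments before stage $j$. So the expected number of patients for whom a nonzero mark is suppressed is at most $RN2^{-h}$. The expected number assigned to good arms is $N\alpha/\kappa$.

All means are close to $1/2$. By the chain rule, the Kullback–Leibler divergence of the altered experiment from the true one is at most
$$
C\big(\lambda^2RN2^{-h}+\delta^2N\alpha/\kappa\big)\le C(R^{-2}+\alpha).
$$
Apply Pinsker's inequality. □

Let $n_i^{(j)}$ be the number of patients on arm $i$ in stages $1,\dots,j$, and let $n_i$ be the total on arm $i$. Let $\xi$ be the proportion of all patients treated in stage 1. Put $y_i^{(j)}=2\kappa n_i^{(j)}/N$ and $y_i=2\kappa n_i/N$. For fixed $r$, define
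$$
\rho_j=(1-\varepsilon)\ell_{r-j}(\kappa),\qquad\Lambda_j=\ell_{r-j}(\kappa)^{1-\varepsilon/2}.
$$

**LEMMA 5.3.** *We have $\phi_\kappa\le(1+o(1))(\alpha/\kappa)\,E(\Psi_\kappa\mid\kappa)$ in each of the following cases.*

*(a) For any strategy, with*
$$\Psi_\kappa=e+C\sum_i\min\{1,y_i^2\}.$$

*(b) For an $r$-stage design with $r$ fixed, with*
$$
\Psi_\kappa=1+\Lambda_r+\sum_i\Big[(1-\xi)\mathbf 1\{y_i^{(1)}>\rho_1\}+\sum_{j=2}^{r-1}\Lambda_j\mathbf 1\{y_i>\rho_j\}+Ce^{-c\ell(\kappa)}\min\{1,y_i^2\}\Big].
$$

PROOF. Fix $\kappa$ and $i$. Let $P_1$ and $P_*$ be the laws given that arm $i$ is, and is not, good. Then $\phi_\kappa$ is the sum over $i$ of $(\alpha/\kappa)E_1n_i/N$. Also $E_*\le(1+o(1))E(\,\cdot\mid\kappa)$ on nonnegative variables. So it suffices to bound $E_1n_i/N$ by expectations under $P_*$.

Condition on the words, the names, the randomization and the response sequences of the other arms. Each $n_i^{(j)}$ is then a stopping time for the responses of arm $i$. Let $Z_n$ be their log likelihood ratio of $P_1$ to $P_*$. Its increments are at most $3\delta$ in absolute value. Their mean is $(2+o(1))\delta^2$ under $P_1$ and is negative under $P_*$. Note that $y_i=2\delta^2n_i$.

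Let $F$ be the event that $Z_n\ge1$ for some $n\le n_i$, and put $T=\min\{n_i,\lfloor1/(2\delta^2)\rfloor\}$. For a martingale starting at zero, the fourth moment of the maximum is at most a constant times the second moment of the sum of squared increments (Burkholder 1973). Apply this to the centered walk stopped at $T$. With a change of measure at the first passage, it gives
$$
P_1(F)\le e^2P_*(F)\le e^2P_*(y_i>1)+C\delta^4E_*T^2\le CE_*\min\{1,y_i^2\}.\tag{5.2}
$$
Outside $F$ the likelihood ratio is at most $e$. This proves (a).

For (b), call the arm *lucky* if for some $2\le j\le r$ we have $y_i^{(j-1)}\le\rho_{j-1}$ while the likelihood ratio after stage $j-1$ exceeds $\Lambda_j$. A lucky arm satisfies $F$. Write $l=\ell_{r-j+1}(\kappa)\ge\ell(\kappa)$. After first reaching 1, the walk must rise by $(1-\varepsilon/2)l-2$ within $(1-\varepsilon)l/(2\delta^2)$ steps. This exceeds its mean rise by at least $\varepsilon l/3$. By the strong Markov property and Hoeffding's maximal inequality,
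$$P_1(\text{lucky})\le re^{-c\ell(\kappa)}P_1(F).$$
With (5.2), this accounts for the last term of $\Psi_\kappa$.

Let $J$ be the first $j<r$ with $y_i^{(j)}>\rho_j$, and let $J=r$ if there is none.

- If $J=1$, use $n_i/N\le1-\xi+n_i^{(1)}/N$. The first-stage assignments have the same law under $P_1$ and $P_*$.
- For $2\le j<r$, the event $J=j$ is determined by the responses before stage $j$. Changing measure at that time gives $P_1(J=j,\text{ not lucky})\le\Lambda_jP_*(y_i>\rho_j)$.
- The total $n_i$ is determined before stage $r$, so $E_1(n_i;\,J=r,\text{ not lucky})\le\Lambda_rE_*n_i$.

Add these bounds and sum over $i$. □

**THEOREM 5.1.** *For every fixed $r\ge2$,*
$$
\lim_{K\to\infty}\frac{A_r(K)}{L_r(K)}=1,
$$
*which is (1.3). Moreover, there is an absolute $c>0$ such that $A_r(K)\ge c\ln K$ for all large $K$ and all $2\le r\le K^c$.*

PROOF. Theorem 4.1 and (1.2) give $\limsup A_r(K)/L_r(K)\le1$.

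For the reverse inequality, give $\kappa$ a probability proportional to $\ell(\kappa)/\delta$. By (5.1), the prior expected benefit of any strategy is a common multiple of
$$
\sum_\kappa\varepsilon\,\ell(\kappa)\,\phi_\kappa+o(\alpha).\tag{5.3}
$$
The values of $\ln\kappa$ are spaced by $\varepsilon$. For the strategy of Lemma 5.1, (5.3) is therefore at least $(1-O(\varepsilon))\alpha L/2$.

Now take an $r$-stage design and use Lemma 5.3(b). Since $\sum_iy_i=2\kappa$, we have $\Psi_\kappa\le C\kappa$. By Lemma 5.2, replacing $E(\Psi_\kappa\mid\kappa)$ by $E_0\Psi_\kappa$ changes the resulting bound on (5.3) by $O(\alpha^{3/2}L)=o(\alpha)$. As $P_0$ does not depend on $\kappa$, it remains to bound $\sum_\kappa\varepsilon\ell(\kappa)\Psi_\kappa/\kappa$ for fixed assignments.

Successive values of $\rho_j/\kappa$ have ratio $e^{-\varepsilon}+o(1)$. Summing geometric series gives, for $z\ge0$ and $j<r$,
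$$
\sum_\kappa\varepsilon\frac{\rho_j}\kappa\mathbf 1\{\kappa z>\rho_j\}\le(1+\varepsilon)z,\qquad\sum_\kappa\frac\varepsilon\kappa\min\{1,\kappa^2z^2\}\le Cz.\tag{5.4}
$$
Take $j=1$ and $z=2n_i^{(1)}/N$, and sum over $i$. The first-stage indicators in $\Psi_\kappa$ contribute at most
$$(1+O(\varepsilon))\,2\xi(1-\xi)\le\tfrac12+O(\varepsilon).$$

The other terms in brackets contribute $o(1)$. This follows from (5.4) with $z=2n_i/N$, because $\ell(\kappa)\Lambda_j/\rho_j\to0$ for $2\le j<r$ and $\ell(\kappa)e^{-c\ell(\kappa)}\to0$. The term $1+\Lambda_r$ also contributes $o(1)$, because $\Lambda_r/\kappa=\kappa^{-\varepsilon/2}$.

Thus (5.3) is at most $(1+O(\varepsilon))\alpha/2$ for every $r$-stage design. Hence $A_r(K)\ge(1-O(\varepsilon))L$, and $\varepsilon$ is arbitrary.

For the last assertion, fix $\varepsilon=1/200$ and give $\kappa$ a probability proportional to $1/\delta$. Then (5.3) holds with $\ell$ replaced by 1. Lemma 5.1 makes it at least $c\alpha\ln K$. For any design with at most $R$ stages, Lemmas 5.2 and 5.3(a) and the second bound in (5.4) make it at most $C\alpha$. □

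## 6. DISCUSSION

With two exchangeable arms, sequential allocation multiplies the benefit of a suitable balanced trial by at most 4, or by $\sqrt3$ for normal responses. With many arms the advantage can be arbitrarily large, but it grows no faster than $(\ln K)^2$.

The proofs show two sources of this advantage. A design with few stages must give its first-stage arms more patients than a sequential search would, which costs the iterated logarithm. It must also decide how many arms to include before it knows the size of the effects, which costs the factor $\ln K$. Extra stages reduce the first cost quickly. By Theorem 5.1, even $K^c$ stages need not remove the second.

The results extend the case for balance made by Cheng, Su & Berry. For any fixed number of stages, unequal allocation, data-dependent stage sizes and knowledge of the prior do not improve the dominant term of the worst-case guarantee. The design $\mathcal D$ puts up to half of the horizon into its first stage because it must cover small effects. There is no conflict with the $N^{1/2}$ rule. The Bayes design for a given prior may be much shorter, and it inherits the guarantee.

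The formulas (1.3) are asymptotic in $K$, and the proofs do not give useful constants for a handful of arms. The unfavorable priors are hierarchical and were built for the purpose. We have not determined the largest ratio when the arms are independent a priori, nor the best two-arm constant for dichotomous responses when the trial may be unbalanced.
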